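\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal strategies for the growth of two Ising stripes:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A growth process that is trapped in a local energy minimum can be restarted by a small intervention, and one may ask where to intervene. We consider two parallel plus stripes in the zero-temperature Ising model on a square torus with a small positive field. A controller flips one spin at a time, at distance one or two from a stripe, lets the system relax, and earns a discounted reward in the all-plus state. De Jongh, Spitoni and Cirillo characterized the optimal stationary deterministic policies of this Markov decision process, which change at the discount factor $15/17$. We give a short, self-contained proof of their theorem for all discount factors in $(0,1)$. The optimal value factorizes over the gaps between the stripes, and the problem for one gap is solved by comparing three fractions and interchanging two moves.
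\end{abstract}

\section{Introduction}

Whoever steers a growing front must often choose between a small step that is likely to succeed and a larger one that is likely to fail. The better choice depends on how much a delay costs. Markov decision processes (MDPs) \cite{Puterman} make this precise: a \textit{policy} selects an action in each state, and a \textit{discount factor} $\lambda\in(0,1)$ sets the price of waiting.

For the zero-temperature Ising model, this question was introduced by de Jongh, Boucherie and van Lieshout \cite{JBL}. They solved an auxiliary MDP for the growth of one rectangular droplet. Once the droplet has become a stripe around the torus, the optimal policy depends on whether $\lambda$ lies above or below $\lambda_c=15/17$. De Jongh, Spitoni and Cirillo \cite{JSC} then considered two seeds. Their main theorem \cite[Theorem~3]{JSC} lists all optimal stationary deterministic policies of the auxiliary MDP for two parallel stripes, and the same threshold appears. A related problem for Kawasaki dynamics is treated in \cite{BJ}.

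The proof in \cite{JSC}, the only one known to us, checks the Bellman equations for a candidate policy on a two-dimensional state space. This leads to four groups of identities and four groups of inequalities, which are verified through explicit values at small states and five inductions. The argument is written out for $\lambda>\lambda_c$. It relies on \cite{JBL} for the one-stripe states and for the transition probabilities.

In the present paper we prove the full theorem from two observations. First, the optimal value is a product with one factor for each gap, which accounts for all the identities and leaves a problem in one variable. Second, the two possible moves commute in a wide gap. The problem in one variable then needs only a comparison of three fractions and one short induction, valid above, at and below $\lambda_c$. We also derive the transition probabilities, so that no result of \cite{JBL,JSC} is assumed.

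Both observations have classical antecedents. Independent MDPs of which one is advanced at a time form a bandit superprocess (see, e.g., \cite{HR}), and our factorization is an elementary relative of Whittle's product formula for bandits \cite{Whittle}. Interchange arguments are standard in stochastic scheduling \cite{NTW}. The elimination of self-transitions, which we also use, appears in the recursions of \cite{JSC}.

Section~\ref{s:model} describes the model. Section~\ref{s:rigorous} contains the transition probabilities, the theorem and its proof, and Section~\ref{s:conclusions} closes with a remark on more than two stripes.

\section{The model}
\label{s:model}

\subsection{The Ising dynamics at zero temperature}

Each site of the $N\times N$ torus, $N\ge3$, carries a spin $\sigma(x)=\pm1$. The energy is
\[
H(\sigma)=-\sum_x\sum_{y\sim x}\sigma(x)\sigma(y)-h\sum_x\sigma(x),\qquad 0<h<1,
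\]
where $y\sim x$ ranges over the four neighbors of $x$. A step of the Metropolis dynamics picks a uniform site and flips it unless this raises $H$. Equivalently, \emph{the chosen site becomes plus if it has at least two plus neighbors, and minus otherwise}.

A site is \textit{susceptible} if this rule would flip it, and a configuration without susceptible sites is \textit{robust}. The next site to flip is uniform among the susceptible ones. Every flip strictly lowers $H$, so the dynamics almost surely relaxes to a robust configuration.

We consider configurations made of all-plus and all-minus columns, with at least one plus column. A maximal block of plus columns is a \textit{stripe}, and a maximal block of minus columns is a \textit{gap}. Such a configuration is robust exactly when no gap has width one.

\subsection{The auxiliary MDP}

Following \cite{JSC}, a state records the widths of two gaps:
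\[
S=G\times G,\qquad G=\{0,2,3,\dots,N\}.
\]
Width $0$ means that the gap has closed, so $(0,0)$ is the all-plus state.

At each epoch the controller either does nothing (action $0$) or flips a spin in one gap, at distance $k\in\{1,2\}$ from the nearest stripe. The system then relaxes. Distance $k$ is \textit{available} in a gap of width $n\in G$ when there is such a site, that is, when $n>k$. The action is called $a_{\ell k}$ in the longer gap and $a_{sk}$ in the shorter one. For equal widths, $\ell$ refers to the first gap and $s$ to the second.

Under the transition kernel $P$, action $0$ preserves the state. A flip at distance $k$ changes the width of the chosen gap from $n$ to $m$ with the probability $q_k(n,m)$ given in Lemma~\ref{l:kernel}, and preserves the other width. As in \cite{JSC}, these formulas are used on all of $S$, including pairs of widths too large to fit on the torus.

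The reward is $r(0,0)=1$, and $r=0$ elsewhere. A stationary deterministic policy $\pi=d^\infty$ takes an available action $d(s)$ whenever the state is $s$. If $X_t$ is the state at epoch $t$, the value of $\pi$ is
\[
v^\pi_\lambda(s)=\mathbb E^\pi_s\Big[\sum_{t\ge0}\lambda^t r(X_t)\Big].
\]
Such a policy is \textit{optimal} if no other has a larger value at any state.

\subsection{Candidates for optimality}

For $c=1,2$, set
\begin{equation}\label{e:candidates}
k_c(2)=1,\qquad k_c(3)=2,\qquad k_c(4)=1,\qquad k_c(n)=c\quad(n\ge5).
\end{equation}
Let $A_c(0,0)=\{0\}$. At every other state, let $A_c(i,j)$ consist of the actions that choose an open gap, of width $n$ say, and flip at distance $k_c(n)$. Thus, for $i\ge j\ge2$,
\[
A_c(i,j)=\{a_{\ell\,k_c(i)},\,a_{s\,k_c(j)}\},\qquad A_c(i,0)=\{a_{\ell\,k_c(i)}\}.
\]
The first formula gives the sets listed case by case in \cite[Section~3.1.2]{JSC}. The second gives the one-stripe sets of \cite[Theorem~3.1]{JBL}.

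\section{Rigorous study of the two-stripe problem}
\label{s:rigorous}

\subsection{The transition probabilities}

The following values are those of \cite[Lemma~1]{JSC} and originate in \cite{JBL}. A reader who takes them as the definition of the auxiliary MDP may skip the proof.

\begin{lem}\label{l:kernel}
In a robust configuration of parallel stripes, flip a spin at distance $k\in\{1,2\}$ in a gap of width $n>k$. After relaxation, nothing outside this gap has changed, and the gap has width $m$ with the following probability $q_k(n,m)$:
\[
\begin{array}{llll}
\toprule
\text{distance}&\text{old width}&\text{new widths }m&\text{probabilities}\\
\midrule
k=1&n=2&2,\ 0&1/4,\ 3/4\\
k=1&n\ge3&n,\ n-1&1/3,\ 2/3\\
k=2&n=3&3,\ 2,\ 0&7/18,\ 31/144,\ 19/48\\
k=2&n\ge4&n,\ n-1,\ n-2&5/9,\ 7/27,\ 5/27\\
\bottomrule
\end{array}
\]
\end{lem}

\begin{proof}
Number the columns of the gap $1,\dots,n$, so that the flipped site is $u=(k,0)$. If each site of a set of pluses has at least two neighbors in the set, none of them ever flips; we call such pluses \textit{permanent}. In particular, the stripes are permanent. Two adjacent all-minus columns never change either. Hence all flips occur in the chosen gap, and only in columns $1,\dots,k$ if $n\ge k+2$.

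In a robust configuration, a column next to an all-plus column is itself all-plus if it contains a plus, or if its other neighboring column is also all-plus. So if $u$ and $(1,0)$ become permanent, the final width is $n-k$, or $0$ when $n=k+1$. Call this outcome a \textit{success}.

For $k=1$, the susceptible sites are $u$, $(1,\pm1)$ and, if $n=2$, also $(2,0)$. If $u$ flips first, the old configuration is restored. Any other first flip makes $u$ permanent. This gives the first two rows.

For $k=2$, let $e=1$ if $n=3$ and $e=0$ otherwise. Until $u$ is erased or becomes permanent, the configuration is, up to reflections, in one of the following stages. Bracketed sites count only if $e=1$.
\[
\begin{array}{clll}
\toprule
\text{stage}&\text{pluses among }(1,0),(1,\pm1)&\text{flips to next stage}&\text{flips to success}\\
\midrule
0&\text{none}&(1,0),\ [(3,0)]&\text{none}\\
1&(1,0)&(1,\pm1)&[(3,0)]\\
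2&(1,0),\ (1,1)&(1,-1)&(2,1),\ [(3,0)]\\
3&\text{all three}&\text{none}&(2,\pm1),\ [(3,0)]\\
\bottomrule
\end{array}
\]
Each flip in the last column completes a $2\times2$ square or a row across the gap, and so makes $u$ and $(1,0)$ permanent. The site $u$ is susceptible at every stage. Any further possible flip only lengthens the run of pluses in column $1$ without changing the stage. Therefore the first site to flip, among $u$ and those in the last two columns, is uniform. The success probability $p_b$ from stage $b$ thus satisfies
\[
p_3=\frac{2+e}{3+e},\qquad p_2=\frac{1+e+p_3}{3+e},\qquad
p_1=\frac{e+2p_2}{3+e},\qquad p_0=\frac{1+e}{2+e}\,p_1 .
\]
This gives $p_0=5/27$ for $e=0$ and $p_0=19/48$ for $e=1$.

Erasing $u$ restores width $n$ at stage $0$, leads to the case $k=1$ at stage $1$, and yields width $n-1$ at stages $2$ and $3$. Hence
\[
q_2(n,n)=\frac1{2+e}+\frac{1+e}{2+e}\cdot\frac1{3+e}\cdot\frac13,
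\]
which is $5/9$ for $e=0$ and $7/18$ for $e=1$. The remaining probability belongs to width $n-1$.
\end{proof}

\subsection{The optimal policy}

For a function $g$ on $G$ and a width $n>k$, put
\[
T_kg(n)=\frac{\lambda}{1-\lambda q_k(n,n)}\sum_{m<n}q_k(n,m)\,g(m).
\]
This is the expected discounted payoff from flipping at distance $k$ until the gap shrinks, and then collecting $g$. Define a positive function $f$ on $G$ recursively by
\begin{equation}\label{e:f}
f(0)=1,\qquad f(n)=\max_{k\text{ available}}T_kf(n)\quad(n\ge2).
\end{equation}

\begin{thm}[de Jongh, Spitoni and Cirillo]\label{t:main}
Let $\lambda\in(0,1)$ and $\lambda_c=15/17$. The optimal stationary deterministic policies of the auxiliary MDP are exactly those $d^\infty$ for which, at every $(i,j)\in S$,
\[
d(i,j)\in
\begin{cases}
A_1(i,j),&\lambda>\lambda_c,\\
A_1(i,j)\cup A_2(i,j),&\lambda=\lambda_c,\\
A_2(i,j),&\lambda<\lambda_c.
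\end{cases}
\]
\end{thm}

\begin{proof}
We first show that the optimal actions are given by the maximizers in \eqref{e:f}, and then find these maximizers.

\paragraph{Reduction to one gap:}
Set
\begin{equation}\label{e:product}
V(i,j)=\frac{f(i)f(j)}{1-\lambda},
\end{equation}
and define the \textit{loss} of action $a$ at state $s$ by
\[
L(s,a)=V(s)-r(s)-\lambda\sum_{s'}P(s'|s,a)V(s').
\]
Action $0$ has loss $f(i)f(j)-r(i,j)$, which is zero at $(0,0)$ and positive elsewhere. A flip at distance $k$ in a gap of width $i$, the other width being $j$, has loss
\begin{equation}\label{e:loss}
\frac{f(j)}{1-\lambda}\,\bigl(1-\lambda q_k(i,i)\bigr)\bigl(f(i)-T_kf(i)\bigr).
\end{equation}
By \eqref{e:f}, all losses are nonnegative and every state has an action of zero loss. For any $\pi=d^\infty$, telescoping gives
\[
V(s)-v^\pi_\lambda(s)=\mathbb E_s^\pi\Big[\sum_{t\ge0}\lambda^tL(X_t,d(X_t))\Big]\ \ge\ L(s,d(s))\ \ge\ 0 .
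\]
So $V$ is the optimal value, and $\pi$ is optimal if and only if $L(s,d(s))=0$ for all $s$. By \eqref{e:loss}, this means that at each $s\neq(0,0)$ the policy chooses \emph{any} open gap and flips at a distance attaining the maximum in \eqref{e:f} for that gap.

\paragraph{Three fractions:}
At width $2$ only distance $1$ is available, and $f(2)=3\lambda/(4-\lambda)$. For $n\ge3$ we need the sign of
\[
D(n)=T_2f(n)-T_1f(n).
\]
With $\alpha=2\lambda/(3-\lambda)$ and $\beta=\lambda/(27-15\lambda)$, Lemma~\ref{l:kernel} gives
\[
T_1f(n)=\alpha f(n-1)\quad(n\ge3),\qquad
T_2f(n)=\beta\bigl(7f(n-1)+5f(n-2)\bigr)\quad(n\ge4).
\]
Since $57\lambda=19(4-\lambda)f(2)$, it also gives
\[
T_2f(3)=\frac{31\lambda f(2)+57\lambda}{144-56\lambda}=\rho f(2),
\qquad \rho=\frac{19+3\lambda}{36-14\lambda}.
\]
For $n\ge4$ we have $D(n)=5\beta f(n-2)-(\alpha-7\beta)f(n-1)$, and therefore
\begin{equation}\label{e:test}
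\sgn D(n)=\sgn\Big(\theta-\frac{f(n-1)}{f(n-2)}\Big),
\qquad \theta=\frac{5\beta}{\alpha-7\beta}=\frac{15-5\lambda}{33-23\lambda}>0 .
\end{equation}
To compare $\alpha$, $\theta$ and $\rho$, write
\[
1-\alpha=\frac{18(1-\lambda)}{18-6\lambda},\qquad
1-\theta=\frac{18(1-\lambda)}{33-23\lambda},\qquad
1-\rho=\frac{17(1-\lambda)}{36-14\lambda}.
\]
The last fraction has the smallest numerator and the largest denominator. The second denominator minus the first is $15-17\lambda$. Hence
\begin{equation}\label{e:order}
\rho>\alpha,\qquad \rho>\theta,\qquad \sgn(\theta-\alpha)=\sgn(\lambda_c-\lambda).
\end{equation}
The first inequality says that $D(3)>0$, so $f(3)/f(2)=\rho$. The second, with \eqref{e:test}, then gives $D(4)<0$.

\paragraph{Wide gaps:}
We show by induction that $\sgn D(n)=\sgn(\lambda_c-\lambda)$ for $n\ge5$. If $D(n-1)\le0$, as is the case for $n=5$, then $f(n-1)/f(n-2)=\alpha$, and the claim follows from \eqref{e:test} and \eqref{e:order}.

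If $D(n-1)>0$, then $n\ge6$, and $\lambda<\lambda_c$ by the induction hypothesis. Now $f(n-1)=T_2f(n-1)>T_1f(n-1)$, while $f(n-2)\ge T_1f(n-2)$. Interchanging the two moves gives
\[
T_1f(n)=\alpha\,T_2f(n-1)=\beta\bigl(7\,T_1f(n-1)+5\,T_1f(n-2)\bigr)<T_2f(n),
\]
where both middle expressions equal $\alpha\beta\bigl(7f(n-2)+5f(n-3)\bigr)$. Thus $D(n)>0$, which completes the induction.

The maximizing distance in \eqref{e:f} is therefore $1,2,1$ at widths $2,3,4$, respectively. At larger widths it is $1$ for $\lambda>\lambda_c$ and $2$ for $\lambda<\lambda_c$, and both distances are maximizers at $\lambda_c$. In view of \eqref{e:candidates}, this proves the theorem.
\end{proof}

\section{Conclusions}
\label{s:conclusions}

The product formula \eqref{e:product} explains why the controller is indifferent to the order in which the gaps are treated. The value $15/17$ is where $\alpha$, the expected discount for gaining one column at distance $1$, meets the break-even ratio $\theta$.

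The number of gaps plays no role in the proof. Consider any number of parallel stripes, with the same actions and reward. Then \eqref{e:loss} holds with $f(j)$ replaced by the product of $f$ over the other gaps, and the rest of the argument is unchanged. The optimal value at widths $(n_1,\dots,n_p)$ is thus $f(n_1)\cdots f(n_p)/(1-\lambda)$, and the optimal distance in each gap is the one found above. The argument does not cover the stripe--droplet and droplet--droplet problems studied numerically in \cite{JSC}, where the minus region does not split into independent gaps.

\end{document}
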